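\documentclass[reqno,11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\reach}[1]{\overset{#1}{\rightsquigarrow}}
\renewcommand{\Re}{\operatorname{Re}}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\PWC}{PWC}
\DeclareMathOperator{\dist}{dist}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Bilinear control of the nonlinear KdV--Schr\"odinger equation]{A sharp criterion for the bilinear approximate controllability of the nonlinear KdV--Schr\"odinger equation with analytic profiles}
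\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the KdV--Schr\"odinger equation on the circle, with its cubic and derivative nonlinearities, driven by purely imaginary bilinear controls with real-analytic profiles. We give a necessary and sufficient condition for global approximate controllability in $H^s(\T)$, $s>3/2$, between states of equal $L^2$ norm. The condition involves only the coefficients of the equation and the Fourier support of the profiles. When it holds, the control time can be prescribed arbitrarily. Under a slightly stronger condition, finite families of states with equal Gram matrices can be approximately controlled simultaneously, in small time. A single control with profile $\cos x+\cos 2x$ satisfies both conditions, whatever the coefficients. For the linear equation, the results also hold in $L^2(\T)$.
\end{abstract}

\maketitle

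\section{Introduction}

This paper is concerned with the controlled equation
\begin{equation}\label{eq:main}
\begin{cases}
\partial_t\psi+\partial_x^3\psi-i\alpha\partial_x^2\psi-i\lambda|\psi|^2\psi+\beta(|\psi|^2\psi)_x+\gamma(|\psi|^2)_x\psi=i(u\cdot Q)\psi,\\
\psi(0,\cdot)=\psi_0,
\end{cases}
\end{equation}
posed on $\T=\R/2\pi\Z$. The coefficients $\alpha,\lambda,\beta,\gamma$ are real, and the profiles $Q=(Q_1,\dots,Q_q):\T\to\R^q$ are given. The control $u$ is taken in the space $\PWC(0,T;\R^q)$ of piecewise constant functions. For $u=0$, this is the model of Kodama and Hasegawa \cite{KH} for short optical pulses. The $L^2$ norm is conserved for every control, so only states of equal norm can be joined.

Additive control of the periodic KdV equation is well understood, following Russell and Zhang \cite{RZ} and Laurent, Rosier and Zhang \cite{LRZ}. For multiplicative controls, Mu\~noz \cite{Mu} studied the approximate control of solitons in large time. The work closest to ours is that of Buffe, Duca and Parada \cite{BDP}. They treat the linear case $\lambda=\beta=\gamma=0$ of \eqref{eq:main}. Assuming that the span of the profiles contains the five functions $1,\cos x,\sin x,\cos2x,\sin2x$, they prove small-time global approximate controllability in $L^2(\T)$.

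More is known for second-order dispersion. Duca and Nersesyan \cite{DN} controlled the phase of solutions of the nonlinear Schr\"odinger equation in small time. Beauchard and Pozzoli \cite{BP1} added diffeomorphisms and obtained small-time global approximate controllability in $L^2$ for linear equations; see \cite{BCP} for a logarithmic nonlinearity. For power nonlinearities on the circle, Nersesyan \cite{N1,N2} recently proved global approximate controllability in $H^s$, for integers $s\ge1$ and in any time, with the profiles $1,\cos x,\sin x$. With two further, nonsmooth, profiles, exact controllability results are given in \cite{N2} and by Buffe, Duca and Robert \cite{BDR}. These equations have no derivative in the nonlinearity. With the single profile $\cos x$, Boussa\"id, Caponigro and Chambrion \cite{BCC} obtained a small-time result on an invariant subspace, for a linear equation with dispersion of order greater than five.

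Here we treat the full equation \eqref{eq:main} in Sobolev spaces, and we determine exactly which analytic profiles make it approximately controllable. Let
\[
\Sigma:=\{k\ge1:\ \widehat{Q_j}(k)\neq0\text{ for some }j\}.
\]
The two relevant conditions are the following.
\begin{itemize}
\item[(H1)] $\Sigma$ is nonempty and its greatest common divisor is $1$.
\item[(H2)] $\Sigma$ contains an even integer, or $\alpha\notin3\Z$, or $3\lambda\neq\alpha\beta$.
\end{itemize}

\begin{theorem}[Criterion for global $H^s$ approximate controllability]\label{th:main}
Let $s>3/2$ and $q\ge1$, and let $Q:\T\to\R^q$ be real-analytic.
\begin{enumerate}
\item Assume \textup{(H1)} and \textup{(H2)}. Let $T,\eps>0$, and let $\psi_0,\psi_1\in H^s(\T)$ have the same $L^2$ norm. Then there is $u\in\PWC(0,T;\R^q)$ for which the solution of \eqref{eq:main} exists on $[0,T]$ and
\[
\|\psi(T)-\psi_1\|_{H^s}<\eps .
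\]
\item If \textup{(H1)} or \textup{(H2)} fails, there are plane waves $\psi_0,\psi_1$ of equal norm and $\delta>0$ such that $\|\psi(t)-\psi_1\|_{L^2}\ge\delta$ for every control, as long as the solution exists.
\end{enumerate}
If $\lambda=\beta=\gamma=0$, the statement also holds with $s=0$.
\end{theorem}

\begin{theorem}[Small-time simultaneous control]\label{th:sim}
Let $s>3/2$, and let $Q$ be real-analytic and satisfy \textup{(H1)}. Assume that
\begin{equation}\tag{H3}\label{eq:H3}
\Sigma\text{ contains an even integer, or }2\alpha\notin3\Z .
\end{equation}
Let $(\psi_0^j)_{j\le k}$ and $(\psi_1^j)_{j\le k}$ be finite families in $H^s(\T)$ with the same Gram matrix in $L^2$. For each $\eps>0$ there are $T\in(0,\eps)$ and one control $u\in\PWC(0,T;\R^q)$ such that the solutions $\psi^j$ starting from $\psi_0^j$ exist on $[0,T]$ and
\[
\|\psi^j(T)-\psi_1^j\|_{H^s}<\eps,\qquad j=1,\dots,k.
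\]
If $\lambda=\beta=\gamma=0$, this also holds with $s=0$. If $3\lambda=\alpha\beta$, in particular in the linear case, then \eqref{eq:H3} is necessary for the conclusion with $k=2$.
\end{theorem}

\begin{remark}
The single profile $Q=\cos x+\cos2x$ satisfies (H1)--(H3) for all values of the coefficients. It lies in the span considered in \cite{BDP}, so the main theorem of \cite{BDP} follows from the linear case of Theorem \ref{th:main} with $s=0$. The single profile $Q=\cos x$ gives controllability if and only if $\alpha\notin3\Z$ or $3\lambda\ne\alpha\beta$, and adding $1$ and $\sin x$ does not change this. In particular, the three profiles $1,\cos x,\sin x$, which suffice for the Schr\"odinger equation, do not control the linear complex KdV equation.
\end{remark}

\begin{remark}
Smooth states remain smooth, so exact controllability in $H^s$ is impossible in this setting. Analyticity is used only in Proposition \ref{prop:saturation}.
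\end{remark}

\subsection*{Saturation and acceleration of the dispersion}
We start from the saturation method of Agrachev and Sarychev \cite{AS}, in the bilinear form of \cite{DN}, and from the passage from phases to diffeomorphisms of \cite{BP1}. Two limits, which turn a phase $\varphi$ into the phase $(\varphi')^3$ and into the transport by $3(\varphi')^2$, are due to \cite{BDP} in the linear $L^2$ setting. So is the use of periodicity to reverse a transport. In $H^s$, the second-order term created by these limits loses a derivative. We remove the loss with a frequency-dependent gauge, in the spirit of \cite{HO}. Three further ingredients are needed.

First, a single profile has critical points, and every phase obtained from it by saturation is critical at the same points. These phases are therefore not dense in $H^s$. We prove that density in $L^2$ is enough. If a potential is switched on and off smoothly, the final state is estimated in $H^s$ using only the $L^2$ norm of the potential.

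Second, a fast transport with variable speed multiplies the average dispersion by an arbitrarily large factor, and the nonlinearity by a much smaller one. The whole linear Airy group can thus be reproduced in arbitrarily small time. This plays the role that dilations play on $\R^d$ in \cite{BP2}. Resonant averaging, which is ordinarily a large-time tool for linear equations \cite{CMSB,BCS}, then applies in small time to the nonlinear equation.

Third, when $\Sigma$ contains only odd integers and $2\alpha\in3\Z$, this averaging produces only an orthogonal or a symplectic group. The symplectic group is transitive on spheres. In the orthogonal case we use the nonlinearity to move between orbits, which is possible when $3\lambda\ne\alpha\beta$.

\section{Preliminaries}

From now on $s>3/2$ is fixed. We write $\partial=\partial_x$ and $\langle v,w\rangle=\int_0^{2\pi}v\bar w\,dx$, and $\|\cdot\|$ is the corresponding norm. The symbols $\lesssim$ and $\simeq$ hide constants that do not depend on the parameter being sent to a limit. Coefficients of differential operators are always smooth and $2\pi$-periodic in $x$.

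\subsection{Sobolev spaces and well-posedness}
Set
\[
a=\alpha/3,\qquad \mu=\lambda-a\beta,\qquad w=e^{-iax}\psi .
\]
Then $w(x+2\pi)=e^{-2\pi ia}w(x)$, and \eqref{eq:main} becomes
\begin{equation}\label{eq:w}
\partial_tw=Aw+N(w)+i(u\cdot Q)w,
\end{equation}
where
\[
A=-\partial^3-3a^2\partial-2ia^3,\qquad
N(w)=i\mu|w|^2w-(2\beta+\gamma)|w|^2w_x-(\beta+\gamma)w^2\bar w_x .
\]
We work with \eqref{eq:w}, and $\mathcal R_t(\phi,u)$ denotes its solution with initial state $\phi$. The functions $e_\kappa=(2\pi)^{-1/2}e^{i\kappa x}$, $\kappa\in\Z-a$, form an orthonormal basis. We let $H^s=e^{-iax}H^s(\T)$, with
\[
\|w\|_{H^s}^2=\sum_\kappa\langle\kappa\rangle^{2s}|\langle w,e_\kappa\rangle|^2,\qquad \langle\kappa\rangle=(1+\kappa^2)^{1/2}.
\]
The orthogonal projection onto $\mathcal E_\nu=\Span_\C\{e_\kappa:|\kappa|\le\nu\}$ is denoted by $\Pi_\nu$.

By a \emph{cubic term} we mean an expression $\mathcal N(w)=g_0|w|^2w+g_1|w|^2w_x+g_2w^2\bar w_x$ with smooth periodic coefficients, $g_1$ and $g_2$ being real. Its principal part is the $\R$-linear operator
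\[
\mathcal K_wz=g_1|w|^2z_x+g_2w^2\bar z_x .
\]

\begin{lemma}\label{lem:cubic}
Let $v,w,z$ be smooth, with $\|v\|_{W^{1,\infty}},\|w\|_{W^{1,\infty}}\le R$. Let $M$ be a differential operator of order $m\ge0$ with real leading coefficient. Then
\begin{gather}
|\Re\langle\mathcal K_wz,z\rangle|\lesssim R^2\|z\|^2,\label{eq:N0}\\
|\Re\langle\mathcal N(v)-\mathcal N(w),v-w\rangle|\lesssim R^2\|v-w\|^2,\label{eq:N1}\\
\|M\mathcal N(w)-\mathcal K_wMw\|\lesssim R^2\|w\|_{H^m}.\label{eq:N2}
\end{gather}
\end{lemma}

\begin{proof}
An integration by parts gives
\[
2\Re\langle\mathcal K_wz,z\rangle=-\int(g_1|w|^2)_x|z|^2-\Re\int(g_2w^2)_x\bar z^2,
\]
which proves \eqref{eq:N0}. The function $\mathcal N(v)-\mathcal N(w)-\mathcal K_v(v-w)$ is pointwise $O(R^2|v-w|)$, so \eqref{eq:N1} follows. In \eqref{eq:N2}, the terms with $m+1$ derivatives on one factor cancel, because the leading coefficient of $M$ is real. The remaining products carry at most $m+1$ derivatives in total and at most $m$ on each factor. The Gagliardo--Nirenberg inequalities bound them as stated.
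\end{proof}

All our auxiliary equations have the form
\begin{equation}\label{eq:E}
\partial_tv=F(t,v):=S(t)v+\mathcal N(t,v),\qquad t\in[0,T].
\end{equation}
Here $S(t)$ is a formally skew-adjoint differential operator of order at most three, $\mathcal N(t,\cdot)$ is a cubic term, and the coefficients are piecewise smooth in $t$. We call \eqref{eq:E} \emph{standard} if the coefficients of $\partial^3$ and $\partial^2$ do not depend on $x$. Equation \eqref{eq:w} is standard.

\begin{proposition}[Well-posedness]\label{prop:wp}
A standard equation is well posed in the following sense. Each $\phi\in H^s$ gives a unique maximal solution, continuous with values in $H^s$, and smooth in $x$ if $\phi$ is smooth. Either it exists on $[0,T]$, or its $W^{1,\infty}$ norm is unbounded. For each $t$, the data whose solution exists on $[0,t]$ form an open set, on which the solution map into $C([0,t];H^s)$ is continuous.
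\end{proposition}

\begin{proof}
This is the classical theory of symmetric hyperbolic systems \cite{Kato,IT}. Indeed, for the real and imaginary parts of $e^{iax}v$, the equation is such a system plus a skew-adjoint Fourier multiplier. The multiplier commutes with frequency cutoffs and Sobolev weights. It therefore drops out of all energy identities, for solutions and for their differences. The commutator estimate of \cite{KP} gives
\[
\tfrac{d}{dt}\|v\|_{H^\sigma}^2\lesssim(1+\|v\|_{W^{1,\infty}}^2)\|v\|_{H^\sigma}^2,\qquad \sigma\ge s.
\]
Together with \eqref{eq:N1}, this yields existence, uniqueness, persistence of regularity and the continuation criterion. Continuity in time and in the data follows by the Bona--Smith argument \cite{BS}.
\end{proof}

Well-posedness in this sense is preserved when the unknown is multiplied by a smooth nowhere vanishing function or composed with a smooth change of the space variable. All the non-standard equations below arise in this way.

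\subsection{A convergence lemma}
We shall take several singular limits with data that are only in $H^s$. The next lemma reduces them to estimates on smooth solutions. Its proof uses frequency truncation and nonlinear interpolation, as in \cite{BS,IT,ABITZ}. A solution is called \emph{$R$-bounded} on $[0,t]$ if its $W^{1,\infty}$ norm is at most $R$ there. Let $m_s$ be the smallest multiple of $3$ that is strictly larger than $s$.

\begin{lemma}\label{lem:conv}
Let $\partial_tv=F_n(t,v)$, $n\in\N\cup\{\infty\}$, be well-posed equations of the form \eqref{eq:E}, whose cubic terms have coefficients uniformly bounded in $C^1(\T)$. Assume the following.
\begin{itemize}
\item[(S)] For each $R$ there is $C$ with this property. If $n<\infty$ and $\nu\ge1$, and if a solution of the $n$-th equation is $R$-bounded on $[0,t]$, with $v(0)\in\mathcal E_\nu$ and $\|v(0)\|_{H^s}\le R$, then
\[
\|(1-\Pi_\nu)v(t)\|_{H^m}\le C\|v(0)\|_{H^m}
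\]
for $m=3$, and also for $m=m_s$ if $t=T$.
\item[(C)] For each smooth solution $v$ of the limit equation on $[0,T]$, set $r_n=F_n(\cdot,v)-F_\infty(\cdot,v)$. Either $r_n\to0$ in $L^\infty(0,T;L^2)$, or the coefficients of the $F_n$ are uniformly bounded and $\int_0^tr_n\to0$ in $C([0,T];H^3)$.
\end{itemize}
Let $\phi\in H^s$, and let $v_n$ be the solutions starting from $\phi$. If $v_\infty$ exists on $[0,T]$, then so does $v_n$ for large $n$, and $v_n(T)\to v_\infty(T)$ in $H^s$.
\end{lemma}

\begin{proof}
For dyadic $\nu$, let $v_n^\nu$ be the solution starting from $\Pi_\nu\phi$. By well-posedness, we can fix $R\ge\|\phi\|_{H^s}$ such that $v_\infty^\nu$ exists and is $(R-3)$-bounded on $[0,T]$ for all large $\nu$. By \eqref{eq:N1}, two smooth $R$-bounded solutions of the same equation satisfy
\begin{equation}\label{eq:lip}
\|v(t)-w(t)\|\lesssim\|v(0)-w(0)\|,
\end{equation}
uniformly in $n$.

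\textbf{Step 1.} Fix a large $\nu$. According to the alternative in (C), let $\tilde v_n=v_\infty^\nu$ or $\tilde v_n=v_\infty^\nu+\int_0^tr_n$. In both cases $\tilde v_n\to v_\infty^\nu$ in $C([0,T];H^3)$, and $\partial_t\tilde v_n-F_n(\cdot,\tilde v_n)\to0$ in $L^\infty(0,T;L^2)$. As long as $v_n^\nu$ is $R$-bounded, \eqref{eq:N1} and Gr\"onwall's lemma give $\|v_n^\nu-v_\infty^\nu\|=o(1)$, while (S) bounds this difference in $H^3$. Hence it is $o(1)$ in $W^{1,\infty}$. By continuity in time, for large $n$ the solution $v_n^\nu$ exists and is $(R-2)$-bounded on $[0,T]$. Moreover, $v_n^\nu(T)\to v_\infty^\nu(T)$ in $L^2$.

\textbf{Step 2.} Let $\sigma=\min(s,2)$ and $\delta=v_n^{2\nu}-v_n^\nu$. As long as both solutions are $R$-bounded, \eqref{eq:lip} and (S) give
\[
\|\delta\|_{W^{1,\infty}}\lesssim\nu^{3/2}\|\delta\|+\nu^{-3/2}\|(1-\Pi_{2\nu})\delta\|_{H^3}\lesssim\nu^{3/2-\sigma},
\]
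uniformly in $n$ and $\nu$. Choose $\nu_0$ so large that Step 1 applies to it and that these bounds have sum at most $1$ over dyadic $\nu\ge\nu_0$. Step 1 provides $n_0$ such that $v_n^{\nu_0}$ is $(R-2)$-bounded for $n\ge n_0$. By induction on $\nu$ and continuity in time, all the $v_n^\nu$ with $\nu\ge\nu_0$ and $n\ge n_0$ exist and are $(R-1)$-bounded on $[0,T]$. Letting $\nu\to\infty$, we see that $v_n$ is $(R-1)$-bounded on its interval of existence. Hence it exists on $[0,T]$, and \eqref{eq:lip} gives
\[
\|v_n(T)-v_n^\nu(T)\|\lesssim\|(1-\Pi_\nu)\phi\|,\qquad n\ge n_0,\ \nu\ge\nu_0.
\]
Together with Step 1, this shows that $v_n(T)\to v_\infty(T)$ in $L^2$.

\textbf{Step 3.} The last estimate and (S) with $m=m_s$ yield
\[
\|(1-\Pi_\nu)v_n(T)\|^2\lesssim d_\nu:=\sum_\kappa\min\big(1,\langle\kappa\rangle/\nu\big)^{2m_s}|\langle\phi,e_\kappa\rangle|^2 .
\]
Since $0<s<m_s$, the dyadic series $\sum_\nu\nu^{2s}d_\nu$ is $\lesssim\|\phi\|_{H^s}^2$. Thus the high-frequency tails of $v_n(T)$ are small in $H^s$, uniformly in $n\ge n_0$. The convergence therefore holds in $H^s$.
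\end{proof}

\begin{remark}\label{rem:regular}
Suppose that the equations are standard and that their coefficients are uniformly bounded in every $C^k(\T)$. Then (S) follows from \eqref{eq:N0} and \eqref{eq:N2} with $M=\partial^m$. If the coefficients also converge uniformly, (C) holds too. We call this situation a \emph{regular limit}.
\end{remark}

\subsection{Saturating subspaces}
A function $\theta$ is \emph{antiperiodic} if $\theta(x+\pi)=-\theta(x)$. Let $\mathcal P=C^\infty(\T;\R)$ if $\Sigma$ contains an even integer. Otherwise, let $\mathcal P$ be the space of antiperiodic functions in $C^\infty(\T;\R)$.

\begin{proposition}\label{prop:saturation}
Let $Q$ be real-analytic and satisfy \textup{(H1)}. Let $\mathcal H\subset C^\infty(\T;\R)$ be a vector space that contains $Q_1,\dots,Q_q$ and is stable under $\varphi\mapsto(\varphi')^3$. Then the closure of $\mathcal H$ in $L^2(\T)$ contains $\mathcal P$.
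\end{proposition}

\begin{proof}
The space $\R^q$ is not a countable union of proper subspaces. Hence some real combination of the $Q_j$ has a nonzero Fourier coefficient at every $k\in\Sigma$. Let $p$ be its derivative. It is analytic, and its zero set in $\T$ is finite and nonempty. Put $\rho=pp'$ and $Z=p^2\partial$.

\textbf{Step 1.} We construct an algebra of multipliers. Let
\[
\mathcal D=\{\varphi':\varphi\in\mathcal H\},\quad
\mathcal F=\Span\{d_1d_2:d_1,d_2\in\mathcal D\},\quad
\mathcal M=\{h\in C^\infty(\T;\R):h\mathcal F\subset\mathcal F\}.
\]
By polarization, $fd\in\mathcal H$ for $f\in\mathcal F$ and $d\in\mathcal D$, and so $(fd)'\in\mathcal D$. The set $\mathcal M$ is a unital algebra, and $\mathcal Mp^3\subset\mathcal H$. Consider the identities
\[
(fd_1)'d_2-(fd_2)'d_1=f\,(d_1'd_2-d_2'd_1),\qquad (hfp)'p-h\,(fp)'p=f\,Zh .
\]
They show that $d_1'd_2-d_2'd_1\in\mathcal M$ for $d_1,d_2\in\mathcal D$, and that $Z\mathcal M\subset\mathcal M$. Taking $d_1=(p^3)'/3=p\rho$ and $d_2=p$ gives $Z\rho\in\mathcal M$. Hence $\mathcal M$ contains the unital algebra $\mathcal M_0$ generated by the functions $Z^k\rho$, $k\ge1$.

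\textbf{Step 2.} Suppose that $p(x)\neq0$ and that $\mathcal M_0$ does not separate $x$ from $y$. Let $x(t)$ and $y(t)$ be the trajectories in $\R$ of the vector field $Z$ starting from these points. The function $\rho(x(t))-\rho(y(t))$ is analytic in $t$, and its derivatives of positive order vanish at $0$. It is therefore constant. Both trajectories tend to zeros of $p$ as $t\to+\infty$, so the constant is zero.

Along any trajectory, $\frac{d}{dt}p=\rho p$. Since $p(x)\ne0$ and $p(x(t))\to0$, the function $\rho(x(t))$ is not identically zero. It follows that $p(y)\ne0$ and that $p(y(t))=c\,p(x(t))$, with $c=p(y)/p(x)$. Then $y(t)-y=c^2(x(t)-x)$, so that
\[
p(y+c^2\xi)=c\,p(x+\xi)
\]
for small $\xi$, and for all $\xi\in\R$ by analyticity. Comparing suprema gives $c=\pm1$. Thus $e^{ik(y-x)}=c$ for all $k\in\Sigma$. By (H1), either $y=x$ in $\T$, or $y=x+\pi$ and all elements of $\Sigma$ are odd.

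\textbf{Step 3.} Let $\theta\in\mathcal P$, and let $\chi_n=\min\big(1,(n|p|-1)_+\big)$. The function $\theta\chi_n/p^3$ is continuous and vanishes near the zeros of $p$. It is $\pi$-periodic if all elements of $\Sigma$ are odd. By Step 2, it takes the same value at any two points that $\mathcal M_0$ does not separate. By the Stone--Weierstrass theorem, it is a uniform limit of elements of $\mathcal M_0$. Hence $\theta\chi_n$ is a uniform limit of elements of $\mathcal H$. Finally, $\theta\chi_n\to\theta$ in $L^2$.
\end{proof}

\section{Bilinear control of phases}

Until the proofs of the main theorems, $Q$ is real-analytic and satisfies (H1). The next definition adapts the small-time approximately reachable (STAR) operators of \cite{BP1}. We use the $H^s$ norm, allow no free global phase, and require one control for several states.

\begin{definition}
Let $T\ge0$. A map $\Phi$ from a subset of $H^s$ to $H^s$ is \emph{reachable in time $T$} if the following holds. For every finite subset $K$ of its domain and every $\eps>0$, there are $\tau\in(0,T+\eps)$ and $u\in\PWC(0,\tau;\R^q)$ such that $\mathcal R_\tau(\phi,u)$ is defined and
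\[
\|\mathcal R_\tau(\phi,u)-\Phi(\phi)\|_{H^s}<\eps\qquad\text{for all }\phi\in K.
\]
When $T=0$, we say that $\Phi$ is \emph{STAR}.
\end{definition}

We use two properties throughout. If $\Phi_n$ is reachable in time $T_n\to T$ and $\Phi_n\to\Phi$ pointwise, then $\Phi$ is reachable in time $T$. If $\Phi_1$ and $\Phi_2$ are reachable in times $T_1$ and $T_2$, then $\Phi_2\circ\Phi_1$ is reachable in time $T_1+T_2$. To see the latter, choose first the control for $\Phi_2$ on $\Phi_1(K)$. By Proposition \ref{prop:wp} it also works near $\Phi_1(K)$, and one then chooses the control for $\Phi_1$.

Let $\mathcal C$ be the set of skew-adjoint differential operators $B$ of order at most one such that $e^{tB}$ is STAR for all $t\ge0$. The \emph{admissible phases} form the vector space
\[
\mathcal A=\{\theta\in C^\infty(\T;\R):\ \pm i\theta\in\mathcal C\}.
\]
After rescaling time, a constant control $u/\tau$ on $[0,\tau]$ gives the equation $\partial_tv=\tau(Av+N(v))+i(u\cdot Q)v$ on $[0,1]$. The limit $\tau\to0$ is regular, so $Q_1,\dots,Q_q\in\mathcal A$.

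\begin{proposition}[Splitting]\label{prop:split}
Let $B(t)=B_1(t)+\dots+B_k(t)$, where the operators $B_j(t)\in\mathcal C$ have coefficients smooth on $[0,T]\times\T$.
\begin{enumerate}
\item The time-$T$ map of $\partial_tw=Aw+N(w)+B(t)w$ is reachable in time $T$.
\item The time-$T$ map of $\partial_tw=B(t)w$ is STAR. In particular, $\mathcal C$ is a convex cone.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $h=T/n$, and cut each interval $[lh,(l+1)h]$ into $k+1$ equal parts. Let $F_n(t,w)$ equal $(k+1)(Aw+N(w))$ on the first part, and $(k+1)B_j(lh)w$, $j=1,\dots,k$, on the following ones. The time-$T$ map of this equation is composed of STAR maps and of $n$ uncontrolled flows of duration $h$. It is therefore reachable in time $T$. Condition (S) holds by Remark \ref{rem:regular}. The residual $r_n$ is bounded in $H^3$, and its integral over each $[lh,(l+1)h]$ is $O(h^2)$ in $H^3$. So (C) holds, and Lemma \ref{lem:conv} proves (1).

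For (2), apply (1) to $\tau^{-1}B(t/\tau)$ on $[0,\tau T]$, rescale time, and take the regular limit $\tau\to0$.
\end{proof}

\subsection{Saturation limits in $H^s$}
For $f\in C^\infty(\T;\R)$, set $T_f=f\partial+\frac12f'$.

\begin{proposition}\label{prop:limits}
Let $\varphi\in\mathcal A$ and $p=\varphi'$. Then $p^3\in\mathcal A$ and $T_{p^2}\in\mathcal C$.
\end{proposition}

\begin{proof}
\textbf{Step 1.} For $c\ge1$ we consider two choices of a duration and a potential:
\[
\text{(a)}\quad\tau=c^{-3},\ V=0;\qquad\qquad\text{(b)}\quad\tau=c^{-2},\ V=-c^3p^3 .
\]
If $\partial_tw=Aw+N(w)+iVw$, then $v(t)=e^{-ic\varphi}w(\tau t)$ solves
\begin{equation}\label{eq:conj}
\partial_tv=S_cv+\tau N(v)-i\beta\tau c\,p|v|^2v,\qquad S_c=-\tau\partial^3-3i\tau c\,\partial p\partial+B_c .
\end{equation}
Here $\partial p\partial$ is the operator $v\mapsto(pv_x)_x$, and
\[
B_c=\tau\big(3c^2T_{p^2}+ic^3p^3+iV-ic(p''+3a^2p)-3a^2\partial-2ia^3\big).
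\]
As $c\to\infty$, the coefficients of \eqref{eq:conj} converge in $C^\infty$. The limit equation is $\partial_tv=ip^3v$ in case (a), and $\partial_tv=3T_{p^2}v$ in case (b). Thus (C) holds on $[0,1]$.

\textbf{Step 2.} We prove (S), using that $\tau c^2\le1$. Let $v$ be a smooth $R$-bounded solution, and let $z=\partial^mv$ with $m\ge1$. With $\mathcal K$ the principal part of $N$, estimate \eqref{eq:N2} gives
\begin{equation}\label{eq:loss}
\partial_tz=S_cz-3im\tau c\,p'\partial z+\tau\mathcal K_vz+r,\qquad\|r\|\lesssim\|v\|_{H^m}.
\end{equation}
The second term on the right loses a derivative. To cancel it, set
\[
M=1+2m\|p\|_{L^\infty},\qquad\Gamma=c(\partial+Mc)^{-1},\qquad G=1+imp\Gamma .
\]
In the rest of this step, norms of operators and the symbol $O(\cdot)$ refer to $\R$-linear operators on $L^2$. For any smooth periodic $h$,
\[
\|\Gamma\|\le M^{-1},\quad\|\partial\Gamma\|\le c,\quad\partial^2\Gamma=c\partial-Mc\,\partial\Gamma,\quad[\Gamma,h]=-c^{-1}\Gamma h'\Gamma .
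\]
In particular $\|G-1\|\le1/2$. These relations also give
\begin{align*}
[p\Gamma,-\partial^3]&=(3p'\partial^2+3p''\partial+p''')\Gamma=3cp'\partial+O(c^2),\\
[p\Gamma,\partial p\partial]&=[p,\partial p\partial]\Gamma-c^{-1}p\,\partial\Gamma p'\Gamma\partial=O(c),\\
[p\Gamma,B_c]&=[p,B_c]\Gamma+p[\Gamma,B_c]=O(1).
\end{align*}
Hence $[G,S_c]=3im\tau c\,p'\partial+O(1)$. Next, the product of $\Gamma$, on either side, with a first-order operator whose coefficients are bounded in $W^{1,\infty}$ is $O(c)$. Therefore $(G-1)p'\partial=O(c)$ and $[G,\mathcal K_v]=O(c)$. Applying $G$ to \eqref{eq:loss}, we find that $y=Gz$ satisfies
\[
\partial_ty=S_cy+\tau\mathcal K_vy+\tilde r,\qquad\|\tilde r\|\lesssim\|v\|_{H^m}.
\]
The operator $S_c$ is skew-adjoint, $\|v\|$ is constant, and $\|y\|+\|v\|\simeq\|v\|_{H^m}$. By \eqref{eq:N0} and Gr\"onwall's lemma, $\|v(t)\|_{H^m}\lesssim\|v(0)\|_{H^m}$ uniformly in $c$. This proves (S).

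\textbf{Step 3.} In case (a), the time-one map of \eqref{eq:conj} is reachable in time $\tau$, since $e^{\pm ic\varphi}$ are STAR. By Lemma \ref{lem:conv}, $e^{ip^3}$ is STAR. Replacing $\varphi$ by its real multiples gives $p^3\in\mathcal A$. Proposition \ref{prop:split} now shows that the time-one map is reachable in time $\tau$ in case (b) as well. Hence $e^{3T_{p^2}}$ is STAR, and scaling $\varphi$ gives $T_{p^2}\in\mathcal C$.
\end{proof}

\subsection{A closure property}
Although reachability is measured in $H^s$, the space $\mathcal A$ is closed for a much weaker norm.

\begin{proposition}\label{prop:closure}
Let $\theta_n\in\mathcal A$ converge in $L^2(\T)$ to $\theta\in C^\infty(\T;\R)$. Then $\theta\in\mathcal A$.
\end{proposition}

\begin{proof}
Fix $\chi\in C_c^\infty((0,1);\R)$ with integral $1$, and fix $T>0$. With $\theta_\infty=\theta$, consider on $[0,T]$ the equations
\begin{equation}\label{eq:rough}
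\partial_tv=Av+N(v)+iV_nv,\qquad V_n(t,x)=T^{-1}\chi(t/T)\theta_n(x).
\end{equation}
For $n<\infty$ their time-$T$ maps are reachable in time $T$, by Proposition \ref{prop:split}. Condition (C) is clear. Once (S) is proved, Lemma \ref{lem:conv} shows that the map for $n=\infty$ is reachable in time $T$. After rescaling time, the limit $T\to0$ is regular and shows that $e^{i\theta}$ is STAR. The same applies to the real multiples of $\theta$.

It remains to prove (S) for fixed $T$. We differentiate in time only. Let $v$ be a smooth $R$-bounded solution with $\|v(0)\|_{H^s}\le R$. Put $k=m_s/3$ and
\[
v_j=\partial_t^jv,\qquad X_j=\|v_j\|+\sum_{l<j}\|v_l\|_{H^3}.
\]
The quantity $X_0=\|v\|$ is constant. Constants below may depend on $R$ and $T$, but not on $n$. The only bound we use on the potentials is
\begin{equation}\label{eq:V}
\|(\partial_t^lV_n)z\|\lesssim\|z\|_{L^\infty}\lesssim\|z\|_{H^1}.
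\end{equation}

\textbf{Step 1.} Near $t=0$ and $t=T$ the potential vanishes. There, $v_j-(-\partial^3)^jv$ is a sum of monomials in $v$, $\bar v$ and their derivatives, each with at most $3j-1$ derivatives in total. By the Gagliardo--Nirenberg inequalities, its $H^l$ norm is $\lesssim\|v\|_{H^{3j-1+l}}$. Interpolation then gives
\begin{equation}\label{eq:ends}
X_j\simeq\|v\|_{H^{3j}}\qquad\text{at }t=0\text{ and }t=T.
\end{equation}
Since $3(k-1)\le s$, we have in particular $X_j(0)\lesssim1$ for $j\le k-1$.

\textbf{Step 2.} We show by induction that $X_j(t)\lesssim X_j(0)$ for $j\le k$. Let $1\le j\le k$ and assume the bound for $j-1$, so that $X_{j-1}(t)\lesssim1$. We claim that
\begin{equation}\label{eq:dtN}
\|\partial_t^{j-1}N(v)\|\lesssim\|v_{j-1}\|_{H^1}+X_{j-1},\qquad\|\partial_t^jN(v)-\mathcal K_vv_j\|\lesssim X_j .
\end{equation}
For $j=1$, both bounds follow from $R$-boundedness.

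Let $j\ge2$. Up to complex conjugation of the factors, each term is a product $v_{l_1}v_{l_2}v_{l_3}$ or $v_{l_1}v_{l_2}\partial v_{l_3}$. The indices have sum $j-1$ in the first expression and $j$ in the second, and $\partial v_j$ does not occur. Factors of index at most $j-2$ are bounded in $H^3$ by $X_{j-1}\lesssim1$. This settles all the products in which at most one index is $\ge j-1$. The other products occur only in the second expression for $j=2$, and have indices $1,1,0$ in some order. They are bounded by $\|v_1\|_{H^1}^2\le\|v_1\|\,\|v_1\|_{H^2}\lesssim X_2$. This proves \eqref{eq:dtN}.

Differentiate \eqref{eq:rough} $j-1$ times in $t$ and solve for $\partial^3v_{j-1}$. By \eqref{eq:V} and \eqref{eq:dtN},
\[
\|v_{j-1}\|_{H^3}\lesssim\|v_j\|+\|v_{j-1}\|_{H^1}+X_{j-1}.
\]
The $H^1$ norm is absorbed by interpolation, so $X_j\lesssim\|v_j\|+X_{j-1}$. Now differentiate \eqref{eq:rough} $j$ times and take the real part of the product with $v_j$. The term $(A+iV_n)v_j$ does not contribute. Using \eqref{eq:N0}, \eqref{eq:V} and \eqref{eq:dtN}, we get
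\[
\tfrac{d}{dt}\|v_j\|^2\lesssim X_j^2\lesssim\|v_j\|^2+X_{j-1}(0)^2 .
\]
Gr\"onwall's lemma completes the induction.

The case $j=1$ gives $\|v(t)\|_{H^3}\lesssim\|v(0)\|_{H^3}$ at all times. The case $j=k$ and \eqref{eq:ends} give $\|v(T)\|_{H^{m_s}}\lesssim\|v(0)\|_{H^{m_s}}$. Hence (S) holds.
\end{proof}

\begin{theorem}[Small-time $H^s$ control of phases]\label{th:phases}
We have $\mathcal P\subset\mathcal A$.
\end{theorem}

\begin{proof}
By Proposition \ref{prop:limits}, Proposition \ref{prop:saturation} applies to $\mathcal H=\mathcal A$. Proposition \ref{prop:closure} concludes the proof.
\end{proof}

\section{Control of flows}

\subsection{Generation of diffeomorphisms}
Let $\mathrm{Diff}_\pi$ be the group of smooth increasing diffeomorphisms $P$ of $\R$ such that $P(x+\pi)=P(x)+\pi$. The operator $U_Pw=\sqrt{P'}\,w\circ P$ is unitary on $L^2$ and bounded on $H^s$, and its inverse is $U_{P^{-1}}$.

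\begin{proposition}\label{prop:diff}
If $f$ is smooth, positive and $\pi$-periodic, then $T_f\in\mathcal C$. For every $P\in\mathrm{Diff}_\pi$, the operator $U_P$ is STAR. In particular, all translations $e^{y\partial}$, $y\in\R$, are STAR.
\end{proposition}

\begin{proof}
The functions $p_1=\sqrt f\cos x$ and $p_2=\sqrt f\sin x$ are antiperiodic, so they have primitives in $\mathcal P\subset\mathcal A$. Since $f=p_1^2+p_2^2$, Propositions \ref{prop:limits} and \ref{prop:split} give $T_f\in\mathcal C$.

Suppose that $P(x)>x$ for all $x$, and let $P_t(x)=(1-t)x+tP(x)$. Then $w(t)=U_{P_t}\phi$ solves $\partial_tw=T_{f_t}w$, where $f_t=\partial_tP_t/\partial_xP_t$ is positive and $\pi$-periodic. By Proposition \ref{prop:split}, $U_P$ is STAR. For a general $P$, this applies to $U_{P+2\pi n}=e^{-2\pi ian}U_P$ when the integer $n$ is large. It remains to let $n\to\infty$ along a sequence for which $e^{-2\pi ian}\to1$.
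\end{proof}

\subsection{Acceleration of the dispersion}
Let $W_t=e^{-t\partial^3}$, so that $W_te_\kappa=e^{it\kappa^3}e_\kappa$.

\begin{theorem}\label{th:airy}
For every $t\in\R$, the operator $W_t$ is STAR.
\end{theorem}

\begin{proof}
We write $[h]$ for the mean value of a periodic function $h$.

\textbf{Step 1.} Fix $r\in(0,1)$, and let $P\in\mathrm{Diff}_\pi$ be the inverse of $x\mapsto x+\frac r2\sin2x$. Set
\[
U=U_P,\qquad f=1/P',\qquad g=P'\circ P^{-1}=(1+r\cos2x)^{-1}.
\]
A direct computation gives $U^{-1}T_fU=\partial$ and $U^{-1}\partial U=T_g$. Fix $\tau>0$. For $c>0$, the time-$\tau$ map of
\[
\partial_tw=cT_fw+Aw+N(w)
\]
is reachable in time $\tau$, by Propositions \ref{prop:split} and \ref{prop:diff}. The function $v=U^{-1}w$ solves
\begin{equation}\label{eq:fast}
\partial_tv=c\,\partial v+A_gv+N_g(v),
\end{equation}
where $A_g=-T_g^3-3a^2T_g-2ia^3$ and
\[
N_g(v)=\big(i\mu g-\tfrac12(3\beta+2\gamma)gg'\big)|v|^2v-(2\beta+\gamma)g^2|v|^2v_x-(\beta+\gamma)g^2v^2\bar v_x .
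\]
Finally, $\tilde v(t)=e^{-ct\partial}v(t)$ solves $\partial_t\tilde v=A_g\tilde v+N_g(\tilde v)$ with all coefficients evaluated at $x-ct$. The time-$\tau$ map of this last equation is again reachable in time $\tau$.

We apply Lemma \ref{lem:conv} to it as $c\to\infty$. The limit equation is obtained by replacing each coefficient by its mean. The operator $T_g^3+3a^2T_g$ is real and skew-adjoint, so the average of its translates contains only derivatives of odd order. The limit equation is therefore
\begin{equation}\label{eq:avg}
\partial_tv=-[g^3]\partial^3v+d\,\partial v-2ia^3v+i\mu[g]|v|^2v-[g^2]\big((2\beta+\gamma)|v|^2v_x+(\beta+\gamma)v^2\bar v_x\big)
\end{equation}
for some $d\in\R$. The residual is a finite sum of terms $h(x-ct)z(t,x)$, with $[h]=0$ and $z$ smooth. An integration by parts in time shows that its primitive is $O(1/c)$ in $H^3$. Hence (C) holds.

\textbf{Step 2.} We prove (S). Translations preserve the norms involved, so we may work with \eqref{eq:fast}. Put $\eta=1/c$ and $\Lambda=\partial+\eta A_g$. Then $\Lambda$ is skew-adjoint and $\partial_tv=c\Lambda v+N_g(v)$. The transport and the dispersion move waves in the same direction, which gives the good sign in the identity
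\[
\|z_x-\eta g^3z_{xxx}\|^2=\|z_x\|^2+\eta^2\|g^3z_{xxx}\|^2+2\eta\int g^3|z_{xx}|^2-\eta\int(g^3)''|z_x|^2 .
\]
Take $z=\partial^lv$. The function $\partial^l\Lambda v$ differs from $z_x-\eta g^3z_{xxx}$ by a term of norm
\[
\lesssim\eta\|v\|_{H^{l+2}}\le\sqrt\eta\,\big(\|v\|_{H^{l+1}}+\eta\|v\|_{H^{l+3}}\big).
\]
For each $l\ge0$ and for small $\eta$, we deduce that
\begin{equation}\label{eq:ell}
\|v\|_{H^{l+1}}+\eta\|v\|_{H^{l+3}}\lesssim\|\Lambda v\|_{H^l}+\|v\| .
\end{equation}
Define
\[
|v|_j^2=\sum_\kappa\langle\kappa\rangle^{2j}\big(1+\eta\langle\kappa\rangle^2\big)^{2j}|\langle v,e_\kappa\rangle|^2,\qquad\text{so that}\quad|v|_j\simeq\sum_{n=0}^j\eta^n\|v\|_{H^{j+2n}}.
\]
Multiplying \eqref{eq:ell} for $l=j+2n$ by $\eta^n$ and summing over $n\le j$, we get $|v|_{j+1}\lesssim|\Lambda v|_j+\|v\|$. On the other hand, $\Lambda^j=\sum_{n\le j}\eta^nM_{j,n}$, where $M_{j,n}$ does not depend on $\eta$, has order $j+2n$, and has a real leading coefficient. These two facts give
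\[
|v|_m\simeq\sum_{j\le m}\|\Lambda^jv\|.
\]
Let $v$ be a smooth $R$-bounded solution, and let $\mathcal K$ be the principal part of $N_g$. Applying \eqref{eq:N2} to each $M_{j,n}$ gives $\|\Lambda^jN_g(v)-\mathcal K_v\Lambda^jv\|\lesssim|v|_j$. Since $\Lambda^j$ commutes with the linear part of \eqref{eq:fast}, estimate \eqref{eq:N0} yields $\frac d{dt}\|\Lambda^jv\|^2\lesssim|v|_j^2$. Therefore $|v(t)|_m\lesssim|v(0)|_m$, uniformly in large $c$. If $v(0)\in\mathcal E_\nu$, it follows that
\[
\|(1-\Pi_\nu)v(t)\|_{H^m}\le\frac{|v(t)|_m}{(1+\eta\langle\nu\rangle^2)^m}\lesssim\frac{|v(0)|_m}{(1+\eta\langle\nu\rangle^2)^m}\le\|v(0)\|_{H^m}.
\]
This is (S). Thus the time-$\tau$ map of \eqref{eq:avg} is reachable in time $\tau$.

\textbf{Step 3.} Equation \eqref{eq:avg} commutes with translations. After composing with $e^{-d\tau\partial}$, we may therefore delete the term $d\,\partial v$. Let $t>0$, take $\tau=t/[g^3]$, and rescale the time interval to $[0,t]$. As $r\to1$, we have
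\[
[g]=(1-r^2)^{-1/2}\to\infty,\qquad[g^2]\ge[g]^2,\qquad[g^3]\ge[g^2]\,[g].
\]
Hence $\tau$, $[g]/[g^3]$ and $[g^2]/[g^3]$ tend to zero. The rescaled equations have the regular limit $\partial_tv=-\partial^3v$, so $W_t$ is STAR for $t>0$.

By simultaneous Diophantine approximation, there are $t_n\to+\infty$ such that $e^{it_n\kappa^3}\to1$ for every $\kappa$. Then $W_{t+t_n}\to W_t$ strongly on $H^s$, which covers $t\le0$.
\end{proof}

\subsection{Lie properties}
Let $\mathfrak g$ be the set of bounded $\C$-linear operators $B$ on $H^s$ such that $e^{tB}$ is STAR for all $t\in\R$. By the Lie product and commutator formulas, $\mathfrak g$ is a real Lie algebra. The exponential series shows that it is closed under strong limits of bounded sequences. By Theorems \ref{th:phases} and \ref{th:airy}, it contains $i\mathcal P$ and is invariant under conjugation by $W_t$.

When $2a\in\Z$, the formula
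\[
Jw(x)=\overline{w(x+\pi)}
\]
defines an antilinear isometry of $L^2$ and of $H^s$. It satisfies $Je_\kappa=e^{-i\pi\kappa}e_{-\kappa}$ and $J^2=(-1)^{2a}$, and it preserves each $\mathcal E_\nu$. Skew-adjoint operators on $\mathcal E_\nu$ are extended by zero to $\mathcal E_\nu^\perp$, and unitary ones by the identity.

\begin{proposition}\label{prop:lie}
Let $\nu\ge1$. If \eqref{eq:H3} holds, $\mathfrak g$ contains all skew-adjoint operators on $\mathcal E_\nu$. If $2a\in\Z$, it contains all those that commute with $J$.
\end{proposition}

\begin{proof}
For $z\in\C$, let
\[
Y_{\kappa',\kappa}(z)w=z\langle w,e_\kappa\rangle e_{\kappa'}-\bar z\langle w,e_{\kappa'}\rangle e_\kappa .
\]
These operators, with $|\kappa|,|\kappa'|\le\nu$, span the skew-adjoint operators on $\mathcal E_\nu$ over $\R$. Put $\widetilde Y=JYJ^{-1}$ if $2a\in\Z$, and $\widetilde Y=0$ otherwise. In the first case,
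\begin{equation}\label{eq:tilde}
\widetilde Y_{\kappa+n,\kappa}(z)=-(-1)^nY_{-\kappa,-\kappa-n}(z).
\end{equation}
Call a pair $(n,\sigma)\in\Z\times\{-1,0,1\}$ \emph{good} if $Y_{\kappa+n,\kappa}(z)+\sigma\widetilde Y_{\kappa+n,\kappa}(z)\in\mathfrak g$ for all $\kappa$ and $z$.

\textbf{Step 1.} Let $n$ be odd, or let $n$ be any nonzero integer if $\Sigma$ contains an even integer. Fix $\kappa$ and $z$, and set $\omega=(\kappa+n)^3-\kappa^3$. The operators
\[
\frac1L\int_0^LW_t\big(ze^{-i\omega t}e^{inx}-\bar ze^{i\omega t}e^{-inx}\big)W_{-t}\,dt
\]
are strong limits of Riemann sums, so they belong to $\mathfrak g$. They are bounded on $H^s$ uniformly in $L$. Testing on the basis, we see that as $L\to\infty$ they converge strongly to the sum of the $Y_{\xi+n,\xi}(z)$ over those $\xi\in\Z-a$ with $(\xi+n)^3-\xi^3=\omega$. The roots of this equation are $\kappa$ and $-\kappa-n$. The second one lies in $\Z-a$ exactly when $2a\in\Z$. By \eqref{eq:tilde}, the pair $(n,-(-1)^n)$ is good. This includes the case of a double root, where only a factor $2$ changes.

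\textbf{Step 2.} Suppose that $(n-l,\sigma_1)$ and $(l,\sigma_2)$ are good for infinitely many $l$. We claim that $(n,\sigma_1\sigma_2)$ is good. Let $\xi=\kappa+l$, $Y_1=Y_{\kappa+n,\xi}(z)$ and $Y_2=Y_{\xi,\kappa}(1)$. For large $|l|$, multiplying the matrices gives
\[
[Y_1+\sigma_1\widetilde Y_1,\,Y_2+\sigma_2\widetilde Y_2]=Y_{\kappa+n,\kappa}(z)+\sigma_1\sigma_2\widetilde Y_{\kappa+n,\kappa}(z)+\Delta_l .
\]
Here the entries of $\Delta_l$ are $O(|z|)$, and they vanish unless both indices belong to $\{\xi,-\xi\}$. Thus $\Delta_l$ is uniformly bounded on $H^s$ and tends strongly to zero as $|l|\to\infty$. The claim follows.

\textbf{Step 3.} By Step 1, $(n,1)$ is good for odd $n$. By Step 2 with $l$ odd, it is good for even $n$ too. This proves the second assertion, and the first one when $2a\notin\Z$. If $\Sigma$ contains an even integer, then $(l,-1)$ is also good for even $l\neq0$, and hence so is $(l,0)$. Step 2 with $\sigma_1=1$ and $\sigma_2=0$ shows that $(n,0)$ is good for every $n$.
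\end{proof}

\begin{corollary}\label{cor:frames}
Let $(\phi_j)_{j\le k}$ and $(\tilde\phi_j)_{j\le k}$ be families in $H^s$ with the same Gram matrix. The map $\phi_j\mapsto\tilde\phi_j$ is STAR in each of the following cases:
\begin{enumerate}
\item \eqref{eq:H3} holds;
\item $a\in\frac12+\Z$ and $k=1$;
\item $a\in\Z$ and all the $\phi_j$ and $\tilde\phi_j$ are fixed by $J$.
\end{enumerate}
In each case, its $\C$-linear extension to the span of the $\phi_j$ is STAR as well.
\end{corollary}

\begin{proof}
By Proposition \ref{prop:lie}, all elements of a compact connected group $\mathcal G_\nu$ of unitary operators on $\mathcal E_\nu$ are STAR. In case (1), $\mathcal G_\nu$ is the full unitary group. In case (2), $J^2=-1$ and $\mathcal G_\nu$ is the compact symplectic group, which is transitive on the unit sphere. In case (3), $J^2=1$ and $\mathcal G_\nu$ is the special orthogonal group of the real space $\{w\in\mathcal E_\nu:Jw=w\}$. For large $\nu$, it is transitive on the orthonormal $k$-frames of that space.

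The two families satisfy the same linear relations. Taking the same linear combinations of both, real ones in case (3), we may assume that they are orthonormal. Let $(\phi_j^\nu)$ and $(\tilde\phi_j^\nu)$ be the Gram--Schmidt orthonormalizations of their projections onto $\mathcal E_\nu$. Then $\tilde\phi_j^\nu\to\tilde\phi_j$ in $H^s$, and $\Pi_\nu\phi_j=\sum_lc^\nu_{jl}\phi_l^\nu$ with $c^\nu_{jl}\to\delta_{jl}$. Choose $S_\nu\in\mathcal G_\nu$ with $S_\nu\phi_j^\nu=\tilde\phi_j^\nu$ for all $j$. Then
\[
S_\nu\phi_j=\sum_lc_{jl}^\nu\tilde\phi_l^\nu+(1-\Pi_\nu)\phi_j\longrightarrow\tilde\phi_j\quad\text{in }H^s.
\]
Since the $S_\nu$ are $\C$-linear and STAR, the result follows.
\end{proof}

\section{Control of states}

We write $w\reach{t}\tilde w$ if the map defined on $\{w\}$ with value $\tilde w$ is reachable in time $t$. Times add under composition, and the set of such $\tilde w$ is closed in $H^s$.

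\subsection{Use of the nonlinearity}

\begin{proposition}\label{prop:nonlinear}
Assume that $a\in\Z$ and $\mu\ne0$. Then $w\reach0\tilde w$ for all $w,\tilde w\in H^s$ with $\|w\|=\|\tilde w\|$.
\end{proposition}

\begin{proof}
Here states are $2\pi$-periodic. Let $m=\|w\|^2$, which we may take positive, and define
\[
b(v)=\langle v,Jv\rangle=\int_0^{2\pi}v(x)v(x+\pi)\,dx,\qquad\mathcal O_\zeta=\{v\in H^s:\|v\|^2=m,\ b(v)=\zeta\}.
\]

\textbf{Step 1.} Write $v=h_1+ih_2$ with $h_1,h_2$ fixed by $J$. Then
\[
\|v\|^2=\|h_1\|^2+\|h_2\|^2,\qquad b(v)=\|h_1\|^2-\|h_2\|^2+2i\langle h_1,h_2\rangle .
\]
These two numbers determine the Gram matrix of $(h_1,h_2)$, which is real. Moreover, $|b(v)|\le\|v\|^2$, with equality exactly when $h_1$ and $h_2$ are linearly dependent. By Corollary \ref{cor:frames}(3), any two states of the same $\mathcal O_\zeta$ are joined in time zero. We may thus write $\zeta\reach t\zeta'$ for points of the closed disc $\overline D$, where $D=\{|\zeta|<m\}$. We have to prove that $\zeta\reach0\zeta'$ for all $\zeta,\zeta'\in\overline D$.

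Let $\mathcal S$ be the space of smooth, real-valued, $\pi$-periodic functions; they are fixed by $J$. If $h_1,h_2\in\mathcal S$ are orthonormal and $v=z_1h_1+z_2h_2$, then
\begin{equation}\label{eq:plane}
\|v\|^2=|z_1|^2+|z_2|^2,\qquad b(v)=z_1^2+z_2^2 .
\end{equation}
Hence one compact subset of $H^s$ meets $\mathcal O_\zeta$ for every $\zeta\in\overline D$. It follows that the sets $\{\zeta':\zeta\reach t\zeta'\}$ are closed.

\textbf{Step 2.} Along the uncontrolled flow, the time derivative of $b$ at a smooth state $v$ is
\[
\dot b(v)=-4ia^3b(v)+2\int_0^{2\pi}N(v)(x)\,v(x+\pi)\,dx,
\]
since the odd-order terms of $A$ integrate to zero. Let $\zeta\in D$ and $\vartheta\in\R$, and set $\eta=(m-|\zeta|)/2$. By \eqref{eq:plane}, there is a smooth $v_*$ supported in $(1,2)+\pi\Z$ with $\|v_*\|^2=m-\eta$ and $b(v_*)=\zeta-\eta e^{2i\vartheta}$. Let $h\in\mathcal S$ be supported in $(0,1)+\pi\Z$, with $\|h\|^2=\eta$. Then $v=v_*+e^{i\vartheta}h$ belongs to $\mathcal O_\zeta$, and
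\[
\dot b(v)=\dot b(v_*)+2ie^{2i\vartheta}\big(\mu\|h\|_{L^4}^4-2a^3\eta\big).
\]
The norm $\|h\|_{L^4}$ can be arbitrarily large, $\vartheta$ is arbitrary, and $\mu\ne0$. Thus, on smooth states of $\mathcal O_\zeta$, the component of $\dot b$ in any given direction is unbounded above.

\textbf{Step 3.} Let $\zeta_0,\zeta_1\in D$ with $|\zeta_0-\zeta_1|<m-|\zeta_1|$, and let $M>0$. The function
\[
\delta(t)=\dist\big(\zeta_1,\{\zeta:\zeta_0\reach t\zeta\}\big)
\]
is nonincreasing. So the set of $t\ge0$ with $\delta(t)\le\delta(0)-Mt$ has a largest element $t_*\le\delta(0)/M$. Suppose that $\delta(t_*)>0$. This distance is attained at some $\zeta$, which lies in $D$. By Step 2, there is an uncontrolled solution starting in $\mathcal O_\zeta$ along which $|b-\zeta_1|$ has initial derivative less than $-M$. This contradicts the maximality of $t_*$. Hence $\zeta_0\reach{t_*}\zeta_1$, and letting $M\to\infty$ gives $\zeta_0\reach0\zeta_1$. By subdividing segments we obtain this for all $\zeta_0,\zeta_1\in D$. By closedness it extends to $\zeta_1\in\overline D$.

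\textbf{Step 4.} Let $\zeta_0=me^{2i\vartheta}$ be a boundary point. Choose a nonconstant $h\in\mathcal S$ with $\|h\|^2=m$, so that $e^{i\vartheta}h\in\mathcal O_{\zeta_0}$. Write the uncontrolled solution from this state as $e^{i\vartheta}(h_1(t)+ih_2(t))$, with $h_1(t),h_2(t)$ fixed by $J$. Then
\[
h_1(0)=h,\qquad h_2(0)=0,\qquad\partial_th_2(0)=\mu h^3-2a^3h .
\]
Since $h$ and $h^3$ are linearly independent, so are $h_1(t)$ and $h_2(t)$ for small $t>0$. The value of $b$ thus enters $D$ in arbitrarily small time, and Step 3 concludes the proof.
\end{proof}

\subsection{Obstructions and conclusion}
Hypothesis (H1) is no longer assumed.

\begin{lemma}\label{lem:sym}
Assume that $\Sigma$ contains only odd integers, that $2a\in\Z$ and that $\mu=0$. For each control $u$ there is a real function $\vartheta$ such that
\[
\mathcal R_t(J\phi,u)=e^{i\vartheta(t)}J\mathcal R_t(\phi,u)\qquad\text{for all }\phi\in H^s,
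\]
as long as these solutions exist.
\end{lemma}

\begin{proof}
We have $Q=[Q]+Q_*$, where $[Q]$ is the mean of $Q$ and $Q_*$ is antiperiodic. After multiplication by $\exp\big(i\int_0^t(2a^3-u\cdot[Q])\big)$, solutions of \eqref{eq:w} satisfy
\[
\partial_tw=-\partial^3w-3a^2\partial w+N(w)+i(u\cdot Q_*)w .
\]
The map $J$ commutes with $\partial$ and with multiplication by $i(u\cdot Q_*)$. It also commutes with $N$, whose coefficients are real when $\mu=0$. The claim follows by uniqueness.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Recall that $\alpha\in3\Z$ means $a\in\Z$, and that $3\lambda=\alpha\beta$ means $\mu=0$.

Assume (H1) and (H2). Then \eqref{eq:H3} holds, or $a\in\frac12+\Z$, or $a\in\Z$ and $\mu\ne0$. By Corollary \ref{cor:frames} and Proposition \ref{prop:nonlinear}, in each case $w\reach0\tilde w$ for any two states of equal norm.

To prescribe the time, we wait near a plane wave. Let $w_j=e^{-iax}\psi_j$ for $j=0,1$, and let $\phi=\|w_0\|e_\kappa$ for some $\kappa$. Then $\mathcal R_t(\phi,0)=e^{i\Omega t}\phi$ for a real $\Omega$ and all $t$. Choose a control $u_2$, of duration $\tau_2<T/2$, that steers $\phi$ to within $\eps$ of the target. It does the same for all states in a neighbourhood $\mathcal U$ of $\phi$. Put $\phi_*=e^{-i\Omega(T-\tau_2)}\phi$. By Proposition \ref{prop:wp}, $\mathcal R_t(v,0)\in\mathcal U$ for $(t,v)$ close to $(T-\tau_2,\phi_*)$. Since $w_0\reach0\phi_*$, a control $u_1$ of arbitrarily small duration $\tau_1$ steers $w_0$ arbitrarily close to $\phi_*$. We apply $u_1$, then the zero control for a time $T-\tau_1-\tau_2$, and then $u_2$. This proves (1).

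In the linear case the flow is unitary on $L^2$. The statement for $s=0$ follows by approximating $\psi_0$ and $\psi_1$ with smooth states of equal norm.

We turn to (2). If (H1) fails, $Q$ is $2\pi/d$-periodic for some integer $d\ge2$. The solution of \eqref{eq:main} with $\psi_0=1$ is then $2\pi/d$-periodic, so it stays orthogonal to $\psi_1=e^{ix}$. If (H2) fails, Lemma \ref{lem:sym} applies, and $Je_0=e_0$. The solution of \eqref{eq:w} starting from $e_0$ therefore satisfies $|\langle w,Jw\rangle|=1$ at all times. Since $\langle e_1,Je_1\rangle=0$, we get $\|w-e_1\|\ge1/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:sim}]
The statement for $s>3/2$ is Corollary \ref{cor:frames}(1). For the linear equation in $L^2$, we reduce to orthonormal families, approximate them by smooth orthonormal families, and use unitarity.

Finally, suppose that $3\lambda=\alpha\beta$ and that \eqref{eq:H3} fails. Take $\kappa\in\Z-a$ with $\kappa>0$. The pairs $(e_\kappa,Je_\kappa)$ and $(e_\kappa,e_{\kappa+1})$ are both orthonormal. By Lemma \ref{lem:sym}, the solutions $(w^1,w^2)$ starting from the first pair satisfy $|\langle w^2,Jw^1\rangle|=1$ at all times. Since $\langle e_{\kappa+1},Je_\kappa\rangle=0$, they cannot approach the second pair.
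\end{proof}

\begin{thebibliography}{ABITZ24}

\bibitem[AS05]{AS} A.~Agrachev and A.~Sarychev, Navier--Stokes equations: controllability by means of low modes forcing, \emph{J. Math. Fluid Mech.} 7 (2005).

\bibitem[ABITZ24]{ABITZ} T.~Alazard, N.~Burq, M.~Ifrim, D.~Tataru and C.~Zuily, Nonlinear interpolation and the flow map for quasilinear equations, arXiv:2410.06909.

\bibitem[BCP25]{BCP} K.~Beauchard, R.~Carles and E.~Pozzoli, Small-time approximate controllability of the logarithmic Schr\"odinger equation, preprint, 2025.

\bibitem[BP24a]{BP1} K.~Beauchard and E.~Pozzoli, Small-time approximate controllability of bilinear Schr\"odinger equations and diffeomorphisms, arXiv:2410.02383.

\bibitem[BP24b]{BP2} K.~Beauchard and E.~Pozzoli, Examples of small-time controllable Schr\"odinger equations, arXiv:2407.05698.

\bibitem[BS75]{BS} J.~L.~Bona and R.~Smith, The initial-value problem for the Korteweg--de Vries equation, \emph{Philos. Trans. Roy. Soc. London Ser. A} 278 (1975).

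\bibitem[BCS14]{BCS} U.~Boscain, M.~Caponigro and M.~Sigalotti, Multi-input Schr\"odinger equation: controllability, tracking, and application to the quantum angular momentum, \emph{J. Differential Equations} 256 (2014).

\bibitem[BCC12]{BCC} N.~Boussa\"id, M.~Caponigro and T.~Chambrion, Small time reachable set of bilinear quantum systems, arXiv:1207.1958.

\bibitem[BDP26]{BDP} R.~Buffe, A.~Duca and H.~Parada, Bilinear controllability for the linear KdV--Schr\"odinger equation, arXiv:2604.12445.

\bibitem[BDR26]{BDR} R.~Buffe, A.~Duca and T.~Robert, Low-regularity evolution and control for the nonlinear Schr\"odinger equation with singular bilinear interactions, arXiv:2611.33122.

\bibitem[CMSB09]{CMSB} T.~Chambrion, P.~Mason, M.~Sigalotti and U.~Boscain, Controllability of the discrete-spectrum Schr\"odinger equation driven by an external field, \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} 26 (2009).

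\bibitem[DN25]{DN} A.~Duca and V.~Nersesyan, Bilinear control and growth of Sobolev norms for the nonlinear Schr\"odinger equation, \emph{J. Eur. Math. Soc.} 27 (2025).

\bibitem[HO94]{HO} N.~Hayashi and T.~Ozawa, Remarks on nonlinear Schr\"odinger equations in one space dimension, \emph{Differential Integral Equations} 7 (1994).

\bibitem[IT23]{IT} M.~Ifrim and D.~Tataru, Local well-posedness for quasi-linear problems: a primer, \emph{Bull. Amer. Math. Soc.} 60 (2023).

\bibitem[Kat75]{Kato} T.~Kato, The Cauchy problem for quasi-linear symmetric hyperbolic systems, \emph{Arch. Rational Mech. Anal.} 58 (1975).

\bibitem[KP88]{KP} T.~Kato and G.~Ponce, Commutator estimates and the Euler and Navier--Stokes equations, \emph{Comm. Pure Appl. Math.} 41 (1988).

\bibitem[KH87]{KH} Y.~Kodama and A.~Hasegawa, Nonlinear pulse propagation in a monomode dielectric guide, \emph{IEEE J. Quantum Electron.} 23 (1987).

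\bibitem[LRZ10]{LRZ} C.~Laurent, L.~Rosier and B.-Y.~Zhang, Control and stabilization of the Korteweg--de Vries equation on a periodic domain, \emph{Comm. Partial Differential Equations} 35 (2010).

\bibitem[Mu\~n14]{Mu} C.~Mu\~noz, On approximate controllability of generalized KdV solitons, \emph{SIAM J. Control Optim.} 52 (2014).

\bibitem[Ner26a]{N1} V.~Nersesyan, Approximate controllability in Sobolev spaces of periodic nonlinear Schr\"odinger equations with bilinear controls, arXiv:2611.29569.

\bibitem[Ner26b]{N2} V.~Nersesyan, Small-time global exact controllability of nonlinear Schr\"odinger equations on the circle with bilinear controls, arXiv:2611.29575.

\bibitem[RZ96]{RZ} D.~L.~Russell and B.-Y.~Zhang, Exact controllability and stabilizability of the Korteweg--de Vries equation, \emph{Trans. Amer. Math. Soc.} 348 (1996).

\end{thebibliography}

\end{document}
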